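# On the Embedding Dimension of Sparse Relevance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits on single-vector retrieval are usually proved for the relevance matrix that contains every top-$k$ set. Real relevance matrices are sparse in both directions: each query has at most $k$ relevant documents, and each document is relevant to at most $\Delta$ queries. We ask how the dimension needed to rank correctly depends on both numbers, and show that it is governed by their harmonic mean $H=2k\Delta/(k+\Delta)$. Almost every large matrix with these degrees needs at least $H$ dimensions. Conversely, if $k$ and $\Delta$ are large and no two queries share two documents, then $1.11H$ dimensions always suffice. For $k=\Delta$ this narrows the known range from roughly $[k/2,\,2k]$ to $[k,\,1.11k]$. As $\Delta/k$ grows, the two bounds agree asymptotically on the saving below $2k$. Once $\Delta>k(k-1)$, a random matrix with linearly many queries needs the full $2k$ dimensions, as many as all $\binom nk$ queries together. This threshold is optimal up to a polylogarithmic factor.

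## 1 Introduction

Dense retrievers rank documents by the inner product of a query vector and a document vector. Their dimension therefore restricts which relevance matrices (*qrels*) they can represent. Weller et al. (2025) studied this restriction for the qrel containing all $k$-subsets of the corpus, and built the LIMIT benchmark from it. They suggested that more interconnected qrels are harder, and proposed two statistics of interconnection, but left the suggestion unproved.

When no margin is required, the known answer depends on one kind of sparsity at a time. If each query has at most $k$ relevant documents, then $2k$ dimensions suffice (Alon et al., 1985). By symmetry, so do $2\Delta$ dimensions if each document is relevant to at most $\Delta$ queries. In either construction one side stores all the information, while the other side sits on a fixed curve. This suggests a question: **can queries and documents share the work, and how many dimensions does sharing save?**

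If the work were shared perfectly, $m$ queries and $n$ documents would store $km/(m+n)=k\Delta/(k+\Delta)$ relevant pairs per vector. At two dimensions per pair, the dimension would be the harmonic mean

$$H=\frac{2k\Delta}{k+\Delta}=2k-\frac{2k^2}{k+\Delta}.$$

We show that this is a lower bound for typical qrels, and that it can nearly be attained. Our upper bounds concern *linear* qrels, in which two queries share at most one relevant document. LIMIT is an example.

Our contributions are: (1) a counting theorem showing that almost every regular qrel needs $H$ dimensions, twice what the standard count gives; (2) an embedding in which queries and documents store relevant pairs in the same coordinates, reaching $1.11H$; and (3) the location, up to a polylogarithmic factor, of the point $\Delta\approx k^2$ at which sharing stops helping.

For benchmark design, the results say that **a qrel can have vanishing density and still be as hard as the all-combinations qrel**.

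## 2 Related Work

### 2.1 Limits of Single-Vector Retrieval

Weller et al. (2025) prove a sphere-packing lower bound for retrieving all $k$-subsets with a margin, and relate retrieval without a margin to sign-rank. Wang et al. (2026) show that the zero-margin dimension for all subsets of size at most $k$ is $\min(2k,n-1)$. Bangachev et al. (2026) show that dimension $\Theta(k\log(n/k))$ is necessary and sufficient for a margin of optimal order. These bounds do not use the number of queries per document.

### 2.2 Sign-Rank of Sparse Matrices

The closest work is that of Alon, Frankl and Rödl (1985) and Alon, Moran and Yehudayoff (2016). A $k$-regular matrix has sign-rank at most $2k+1$, and a spectral argument gives lower bounds of order up to $\sqrt k$. Both papers also count matrices of low sign-rank with the theorem of Warren (1968). For fixed $D$, that count allows about $n^{D(m+n)}$ matrices of sign-rank $D$, which yields a lower bound of about $H/2$ in our setting. In graph embedding, Chanpuriya et al. (2020) obtain dimension $2k+1$ for maximum degree $k$, and Chanpuriya et al. (2023) obtain $4\alpha^2+1$ for arboricity $\alpha$. We know of no earlier improvement to the leading constant on either side for bounded-degree matrices.

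### 2.3 Tools from Geometry and Coding

Our counting argument combines Warren's method with random sampling (Clarkson and Shor, 1989) and shallow cuttings (Matoušek, 1992). Our embeddings use rapidly growing weights, as in the usual linear representation of decision lists (Rivest, 1987) and in lexicographic constructions of neighborly polytopes (Padrol, 2013). We reuse coordinates through a first-order perturbation, a device familiar from border rank (Bini, 1980). The random design in §5 is in the spirit of the degree distributions of erasure codes (Luby et al., 2001). The appendix uses circular parking (Konheim and Weiss, 1966) and the cycle lemma (Dvoretzky and Motzkin, 1947).

## 3 Representational Capacity for Sparse Qrels

**Setup.** Let $A\in\{0,1\}^{m\times n}$, with rows indexed by queries and columns by documents. Let $d(A)$ be the least $d$ for which there are $u_q,v_x\in\mathbb R^d$ with

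$$\langle u_q,v_x\rangle>\langle u_q,v_y\rangle\qquad\text{whenever }A_{qx}=1,\ A_{qy}=0 .$$

This is the row-wise order-preserving rank of Weller et al. (2025). They show that the sign-rank of $A$ is $d(A)$ or $d(A)+1$. Requiring unit vectors costs at most one more dimension.

A *$(k,\Delta)$-qrel* has row sums at most $k$ and column sums at most $\Delta$. It is *regular* if all these sums equal $k$ and $\Delta$. It is *linear* if it has no $2\times2$ submatrix of ones. Let $d^*(k,\Delta)$ be the largest value of $d(A)$ over linear $(k,\Delta)$-qrels of all sizes. The classical bound is $d(A)\le 2k$.

We use four known facts. Here $d$ is fixed and $r=\lfloor d/2\rfloor$.

- **(F1)** A $d$-polytope with at most $n$ facets has $O(n^r)$ vertices (McMullen, 1970).
- **(F2)** From $n$ points in $\mathbb R^d$, open halfspaces cut off $O(n^r(\ell+1)^d)$ subsets of size at most $\ell$ (Clarkson and Shor, 1989).
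- **(F3)** Any $s$ polynomials of degree at most $t$ in $v$ real variables take at most $(O(st))^v$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).
- **(F4)** For a spanning family of vectors in $\mathbb R^D$, the signs of its $D\times D$ determinants determine which sign vectors linear functionals take on it (Björner et al., 1999, Chapter 3).

Facts (F1) and (F2) limit the choices of a query once the documents are fixed. The next lemma obtains the same saving for both sides at once.

**Lemma 1 (Counting sparse qrels).** *Fix $d,k\ge1$ and let $m=O(n)$. The number of $m\times n$ qrels with row sums at most $k$ and $d(A)\le d$ is at most*

$$n^{\lfloor d/2\rfloor(m+n)+o(n)} .$$

*Proof.* We give each such $A$ a record from which it can be recovered, and count the records. Put $D=d+1$ and $r=\lfloor d/2\rfloor$. Choose a threshold $\tau_q$ for each query, and set $a_q=(u_q,-\tau_q)$ and $b_x=(v_x,1)$. Then $\langle a_q,b_x\rangle$ is positive on relevant pairs and negative on all others. After perturbing the $v_x$, any $D$ of the $b_x$ are linearly independent. For a $d$-set $I=\{x_1<\dots<x_d\}$ of documents, define $w_I\in\mathbb R^D$ by $\langle w_I,b\rangle=\det(b_{x_1},\dots,b_{x_d},b)$.

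*A small sample.* Put each document in a set $Y$ independently with probability $1/\ln n$, and let $K=D\ln^2n$. For large $n$, the following hold together with positive probability:

- (i) $D\le|Y|\le 2n/\ln n$.
- (ii) At most $2km/\ln n$ queries have a relevant document in $Y$.
- (iii) If $w=\pm w_I$ has $\langle w,b_x\rangle\le0$ for all $x\in Y$, then $\langle w,b_x\rangle>0$ for at most $K$ documents $x$.

Indeed, (i) fails with probability $o(1)$, (ii) with probability at most $1/2$, and (iii) with probability at most $2n^de^{-K/\ln n}=2/n$. Fix such a $Y$. Call a query *clean* if it has no relevant document in $Y$.

*A cover by simplices.* The cone $\mathcal C=\{a:\langle a,b_x\rangle\le0\text{ for all }x\in Y\}$ contains $a_q$ for each clean $q$, and it contains $(0,\dots,0,-1)$ in its interior. Its section $P$ by the hyperplane $\langle a,\sum_{x\in Y}b_x\rangle=-1$ is a simple $d$-polytope. The vertices of $P$ are positive multiples of those $\pm w_I$, $I\subseteq Y$, that lie in $\mathcal C$. Order them lexicographically by $I$.

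To each complete flag of faces $P=F_0\supset\dots\supset F_d$, associate the convex hull of the first vertices of $F_0,\dots,F_d$. These simplices cover $P$. To see this, follow the ray from the first vertex of $P$ through a given point until it leaves $P$ in a facet, and apply induction in that facet. Since $P$ is simple, each vertex lies in $d!$ flags. By (F1) there are $O(n^r)$ simplices.

*The record.* It has five parts.

1. The set $Y$, and the signs of all $D\times D$ determinants of the family $(b_x)_{x\in Y}$ and of the family $(w_I)_{I\subseteq Y}$. These are $n^{O(1)}$ polynomials of bounded degree in $O(n/\ln n)$ variables. By (F3) there are $e^{O(n)}$ possibilities. This part identifies the vertices and the simplices. The $w_I$ span $\mathbb R^D$, so by (F4) it also determines which sets of vertices are cut off by halfspaces.

2. The set of queries that are not clean, and their rows. By (ii) there are $e^{O(n)}$ possibilities.

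3. For each clean $q$, a simplex containing a positive multiple of $a_q$. There are $n^{rm}e^{O(n)}$ possibilities. Let $W$ be the set of vertices of the chosen simplices, so that $|W|\le Dm$.

4. For each document $x$, the set $W_x=\{w\in W:\langle w,b_x\rangle>0\}$. By (iii), the sizes $\ell_x=|W_x|$ sum to at most $DmK$. There are therefore at most $\binom{DmK+n}{n}=(\ln n)^{O(n)}$ choices of sizes. Given the sizes, part 1 and (F2), applied in the hyperplane of $P$, leave $O(n^r(\ell_x+1)^d)$ choices for each $W_x$. By the AM–GM inequality, $\prod_x(\ell_x+1)\le(1+DmK/n)^n$. In all there are $n^{rn}(\ln n)^{O(n)}$ possibilities.

5. The row of each clean query $q$. If $x$ is relevant to $q$, then $W_x$ contains a vertex of the simplex of $q$. Parts 3 and 4 identify the documents with this property, and by (iii) there are at most $DK$ of them. This leaves $(DK+1)^{km}=(\ln n)^{O(n)}$ possibilities.

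The record contains every row of $A$. Multiplying the five counts proves the lemma. ∎

**Theorem 1 (Dimension lower bound).** *Fix $k,\Delta\ge1$ and a prime $p>\max(k,\Delta)$, and let $n\to\infty$ through multiples of $kp$. Let $A$ be uniformly random among the regular $(k,\Delta)$-qrels on $n$ documents, or among the linear ones. With probability $1-n^{-\Omega(n)}$,*

$$d(A)\ \ge\ 2\lceil H/2\rceil\ =\ 2k-2\left\lfloor\frac{k^2}{k+\Delta}\right\rfloor .$$

*In particular $d^*(k,\Delta)\ge H$, and $d(A)=d^*(k,\Delta)=2k$ with this probability when $\Delta>k(k-1)$.*

*Proof.* Take documents $(i,y)\in[k]\times\mathbb F_p$ and queries $(a,b)\in[\Delta]\times\mathbb F_p$, with a pair relevant when $y=ai+b$. This is a linear regular $(k,\Delta)$-qrel with $k\Delta p$ ones.

Let $N=n/(kp)$. Replace each one by an arbitrary $N\times N$ permutation matrix, and each zero by a zero block. The result is still linear and regular, and it has $m=\Delta n/k$ queries. Both classes therefore have at least $(N!)^{k\Delta p}=n^{km-o(n)}$ members.

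Apply Lemma 1 with $d=2\lceil H/2\rceil-1$. Then $\lfloor d/2\rfloor<H/2=km/(m+n)$, so only an $n^{-\Omega(n)}$ fraction of either class has $d(A)\le d$. ∎

## 4 Constructive Connection: Sharing Coordinates

We now reduce the construction of embeddings to a combinatorial process.

**Setup.** There are $L$ *slots*. Slot $i$ has a *document list* $X_i$, which is an ordered subset of the documents. Its *query list* $Q_i$ consists of all queries with no relevant document in $X_i$, ordered by index. All relevant pairs start *open*, and we run $2L$ steps.

- **Query phase.** For $i=1,\dots,L$, each query looks at its open pairs with documents in $X_i$. It closes the one whose document is earliest in $X_i$, if there is one.
- **Document phase.** For $i=1,\dots,L$, each document looks at its open pairs with queries in $Q_i$. It closes the one whose query is earliest in $Q_i$, if there is one.

Each step can be simulated in two dimensions. The point of the next lemma is that the two steps of a slot can use the same two dimensions.

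**Lemma 2 (Two steps per slot).** *If no pair remains open, there are vectors in $\mathbb R^{2L}$ with $\langle u_q,v_x\rangle>1/2$ on relevant pairs and $\langle u_q,v_x\rangle<1/2$ on all other pairs.*

*Proof.* Let $N=\max(m,n)$. For $t=2L,2L-1,\dots,1$, define

$$\omega_t=1+\sum_{s>t}\omega_sNM_s^{N},\qquad M_t=16L\,\omega_t .$$

In step $t$, one side chooses from a list of members of the other side. Give the list member in position $p$ the *list vector* $M_t^{-p}(1,p)$. Give a chooser who picks position $p^*$ the *choice vector* $\omega_tM_t^{p^*}(1-p^*,1)$. Non-members, and choosers who pick nothing, get the zero vector. The nonzero inner products have the form

$$\omega_tM_t^{\,p^*-p}\,(1+p-p^*).$$

This equals $\omega_t$ when $p=p^*$. It lies in $(0,1/(8L)]$ when $p>p^*$, and in $[-\omega_tNM_t^N,0]$ when $p<p^*$.

Let $S(q,x)$ be the sum of these inner products over all steps. An irrelevant pair is never picked, so $S(q,x)\le1/4$. Now take a relevant pair that is closed in step $t$. It was open in each earlier step, so it was either off the list or behind the pick, and that step contributes at least $0$. Hence $S(q,x)\ge\omega_t-\sum_{s>t}\omega_sNM_s^N=1$.

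For slot $i$, write $\alpha_i(q),\phi_i(x)$ for the choice and list vectors of the query phase, and $\beta_i(x),\psi_i(q)$ for those of the document phase. For large $\Gamma$, set

$$u_q=\big(\alpha_i(q)-\Gamma\psi_i(q)\big)_{i\le L},\qquad v_x=\big(\phi_i(x)-\Gamma^{-1}\beta_i(x)\big)_{i\le L}.$$

Then

$$\langle u_q,v_x\rangle=S(q,x)-\Gamma\sum_i\langle\psi_i(q),\phi_i(x)\rangle-\Gamma^{-1}\sum_i\langle\alpha_i(q),\beta_i(x)\rangle .$$

List vectors have nonnegative entries, so the middle term can only lower a score. It vanishes on relevant pairs, because no relevant pair lies in $Q_i\times X_i$. The last term tends to $0$ as $\Gamma\to\infty$. ∎

The threshold in Lemma 2 is the same for all queries, so the upper bounds below also apply to the transpose of $A$. We may therefore assume $k\le\Delta$. We may also assume that every query has exactly $k$ relevant documents, by adding documents that are relevant to one query only.

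We will choose the lists at random. Each document draws an independent *label*, which determines the lists it joins. The relative order of two documents in a list depends only on their labels and indices. For a query $q$, let $E_q=\{i:q\in Q_i\}$.

Both $E_q$ and the pairs of $q$ left open by the query phase depend only on the labels of the documents relevant to $q$. In a linear qrel, **these data are independent across the queries of a document $x$, once the label of $x$ is fixed.**

**Lemma 3 (Finishing the document phase).** *Let $A$ be a linear $(k,\Delta)$-qrel with $k\ge3$ and $\Delta\le k^2$, and let $\ell\ge0$. Suppose that for each document $x$, with probability at least $1-k^{-10}$ over its label, the following hold conditionally on that label:*

- *(a) With probability at least $1-k^{-10}$, the query phase leaves at most $\ell$ pairs of $x$ open.*
- *(b) For each query $q$ of $x$ and each fixed set $B$ of at most $\ell$ slots, $\Pr[E_q\subseteq B]\le k^{-10}$.*

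*Then some choice of labels leaves no pair open, and so $d(A)\le2L$.*

*Proof.* Fix $x$ and a label satisfying (a) and (b). For a query $q$ of $x$, let $B_q$ be the set of slots in which $x$ closes a pair with a query of smaller index than $q$. This set is determined by the data of those earlier queries, so it is independent of $E_q$.

Suppose $(q,x)$ is open at the end. In each slot of $E_q$, the document $x$ must then have chosen an earlier query, so $E_q\subseteq B_q$. If the query phase left at most $\ell$ pairs of $x$ open, then also $|B_q|\le\ell$. A union bound shows that $x$ ends with an open pair with probability at most $(\Delta+2)k^{-10}\le2k^{-8}$.

This bad event depends only on the labels of documents that share a query with $x$. It is thus mutually independent of all but at most $(k\Delta)^2\le k^6$ other bad events. Since $e\cdot2k^{-8}(k^6+1)<1$, the Lovász Local Lemma (Alon and Spencer, 2016) gives labels for which no bad event occurs. ∎

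## 5 Constructive Connection: Approaching the Harmonic Mean

It remains to make the query phase leave few open pairs at *every* document. The difficulty is that a list treats its members unequally. A document at the front has all its pairs closed, and a document at the back has almost none closed.

### 5.1 Balancing the Lists

Write $z(g)=-\ln(1-g)$. If a list has a Poisson number of open documents ahead of $x$, with mean $z(g)$, then a pair of $x$ survives that step with probability $g$. We will place each document in several lists, and choose its survival probabilities to have a small product.

A *plan* is a probability distribution on sequences $(g_1,\dots,g_R)$ of bounded length with entries in $(0,1)$. Put $\pi_r=g_1\cdots g_r$ and $\pi_0=1$. The plan has *residue* $\delta$ if $\pi_R\le\delta$ always. It has *cost* $\Lambda$ if

$$\mathbb E\sum_{r:\,g_r\le g}\pi_{r-1}\ \le\ \Lambda\,z(g)\qquad\text{for all }g\in(0,1). \tag{1}$$

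**Lemma 4 (Existence of plans).** *For every $\delta\in(0,1)$ and every $\Lambda>1/(1+z(\delta))$, there is a plan with residue $\delta$ and cost $\Lambda$.*

*Proof.* We associate a sequence to each *type* $g\in(0,1)$. For $g\le\delta$ it is $(g)$. For $g>\delta$, let $r(g)$ be the largest $r$ with $g^r>\delta$. The sequence is then $r(g)$ copies of $g$ followed by $\delta/g^{r(g)}$. This last entry lies in $[g,1)$, and the product of the sequence is exactly $\delta$.

A measure $\nu$ on types induces a measure $\kappa$ on $(0,1)$, in which each sequence places mass $\pi_{r-1}(1-g_r)$ at each of its entries $g_r$. We choose $\nu$ so that $\kappa$ is Lebesgue measure. Give $\nu$ the density

$$\frac1{1-g}\ \text{ on }(0,\delta],\qquad\frac{f(g)}{1-g^{r(g)}}\ \text{ on }(\delta,1),$$

where $f$ is still to be chosen. Then $\kappa$ has density $1$ on $(0,\delta]$. On $(\delta,1)$, the repeated entries contribute density $f$.

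Next consider the last entries. Fix $s\in(\delta,1)$, and let $\rho\ge0$ be the largest integer with $s^{\rho+1}\ge\delta$. The types whose last entry is $s$ are $\gamma_r=(\delta/s)^{1/r}$ for $1\le r\le\rho$, and they satisfy $\gamma_r\le s$. Each places mass $\delta/s-\delta$ at $s$, and $|d\gamma_r/ds|=\gamma_r/(rs)$. The last entries therefore contribute the density

$$(\Phi f)(s)=\frac{\delta(1-s)}{s-\delta}\sum_{r=1}^{\rho}\frac{\gamma_r}{rs}\,f(\gamma_r).$$

When $\rho\ge1$, the inequality $\delta\le s^{\rho+1}$ gives

$$\frac{\delta(1-s)}{s-\delta}\le\frac{s^\rho}{1+s+\dots+s^{\rho-1}}\le\frac s\rho .$$

Hence $|\Phi f(s)|\le\frac s\rho\big(1+\frac12+\dots+\frac1\rho\big)\|f\|_\infty$. The coefficient is at most $3/4$ if $\rho\ge2$. If $\rho=1$, it equals $s<\delta^{1/3}$. So $f\mapsto1-\Phi f$ is a contraction, in the supremum norm, of the Borel functions from $(\delta,1)$ to $[0,1]$. Take $f$ to be its fixed point. Then $\kappa$ is Lebesgue measure, and

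$$\int\sum_{r:\,g_r\le g}\pi_{r-1}\,d\nu=\int_0^g\frac{ds}{1-s}=z(g).$$

Each type above $\delta$ places total mass $1-\delta$ in $(\delta,1)$, and no other type places mass there. Thus $\nu((\delta,1))=1$, and $\nu$ has total mass $1+z(\delta)$. Finally, restrict $\nu$ to the types $g\le1-\eta$ and normalize it. The sequences now have bounded length, and (1) holds for small enough $\eta$. ∎

**Theorem 2 (Dimension upper bound).** *Fix $C\ge1$, and let $\lambda=\lambda(C)\in(0,1)$ be the unique solution of*

$$\lambda\Big(1-\ln\big(1-\lambda/C\big)\Big)=1 .$$

*As $k\to\infty$, every linear $(k,\Delta)$-qrel with $\Delta\le Ck$ satisfies $d(A)\le(2\lambda+o(1))k$.*

*Proof.* Put $\delta=\lambda/C$, so that $\lambda=1/(1+z(\delta))$. Fix any $\Lambda>\lambda$. By Lemma 4 there is a plan with residue $\delta$, cost $\Lambda$, and lengths at most some $R_0$. Fix an integer $T\ge1$. We use $T+R_0$ consecutive *rounds* of $b=\lceil\Lambda k/T\rceil$ slots each, so $L=(T+R_0)b$. All asymptotic notation below refers to $k\to\infty$ with these choices fixed.

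*Labels.* Each document draws a sequence $(g_1,\dots,g_R)$ from the plan, and an independent uniform starting round $s\in[T]$. For each $r\le R$, it joins the list of a uniformly random slot of round $s+r-1$, with *key* $g_r$. Lists are sorted by increasing key, with ties broken by index.

*Survival.* We prove the following claim by induction on $t$. Let $(q,x)$ be a relevant pair, and condition on the label of $x$. If $x$ joins $r$ lists in rounds $1,\dots,t$, then $(q,x)$ is open after round $t$ with probability at most $\pi_r+o(1)$. The error is uniform in $A$, the pair and the label.

The claim is trivial for $t=0$, and the inductive step is immediate if $x$ joins no list in round $t$. So suppose that $x$ joins its $r$th list in round $t$, with key $g=g_r$. Let $N$ count the documents that have an open pair with $q$ before round $t$ and join a list of round $t$ with key at most $g$. Treat $g$ as a constant. The induction hypothesis and (1) bound the unconditional mean of $N$:

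$$\mathbb EN\le\frac kT\big(\Lambda z(g)+o(1)\big)\le b\,z(g)+o(k).$$

Deleting one document changes the open documents of $q$ by at most one element at every time. Indeed, if one open set is another plus at most one element, this remains true after a step. Hence changing one label changes $N$ by at most $2$. By the bounded differences inequality (McDiarmid, 1989), we have $N\le b\,z(g)+o(k)$ with probability $1-o(1)$, even conditionally on the label of $x$.

Now reveal the slots that the other documents choose in round $t$. These choices are independent of $N$ and of the earlier rounds. The pair $(q,x)$ can survive only if one of the other documents counted by $N$ joins the same list as $x$. When $N$ satisfies the bound above, this has probability at most

$$1-(1-1/b)^N\le1-e^{-z(g)}+o(1)=g+o(1).$$

Multiplying by $\pi_{r-1}+o(1)$ proves the claim.

*Conditions of Lemma 3.* Take $\ell=(\lambda+\Lambda)k/2$, and fix any label of $x$. The number of pairs of $x$ left open by the query phase is a sum of at most $Ck$ independent indicators. By the claim, its mean is at most $Ck(\delta+o(1))=(\lambda+o(1))k$. It exceeds $\ell$ with probability $e^{-\Omega(k)}$, which gives (a).

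For (b), note that $L\ge\Lambda k$. So at least $L-\ell-R_0=\Omega(k)$ slots lie outside $B$ and do not list $x$. Some single round contains $\Omega(k)$ of them. If $E_q\subseteq B$, then each of these slots lists another document of $q$. For one slot this has probability at most $1-(1-1/b)^k$, which is bounded away from $1$. Within a round, documents choose independently and join at most one list. The occupancy events are therefore negatively associated (Dubhashi and Ranjan, 1998), and the probability that all occur is at most the product of their probabilities. This is $e^{-\Omega(k)}$, which gives (b).

Lemma 3 now gives $d(A)\le2L=2(1+R_0/T)\Lambda k+O(1)$. To finish, take $\Lambda$ close to $\lambda$ and then $T$ large. ∎

**Corollary 1 (Harmonic mean law).** *There is a $k_0$ such that, whenever $\min(k,\Delta)\ge k_0$,*

$$H\ \le\ d^*(k,\Delta)\ \le\ 1.11\,H .$$

*Moreover, for fixed $C\ge1$ and $\Delta=\lfloor Ck\rfloor$, we have $d^*(k,\Delta)\le\big(1+\frac1{2C^2}+o(1)\big)H$ as $k\to\infty$.*

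*Proof.* The lower bound is Theorem 1. For $\Delta=\lfloor Ck\rfloor$, the ratio of the bound in Theorem 2 to $H$ tends to

$$\lambda\Big(1+\frac1C\Big)=\delta+\frac1{1+z(\delta)},\qquad\text{where }\delta=\lambda/C .$$

We have $z(\delta)\ge\delta+\delta^2/2$ and $(1+\delta+\delta^2/2)(1-\delta+\delta^2/2)\ge1$. The ratio is therefore at most $1+\delta^2/2\le1+1/(2C^2)$.

Since $C\ge1$, we also have $\delta(1+z(\delta))\le1$, which forces $\delta<0.554$. In this range $z<1$, and the derivative of the ratio in $\delta$ is $1-e^{z}/(1+z)^2\ge0$. So the ratio is at most its value at $0.554$, which is less than $1.108$.

For uniformity in $\Delta$, apply Theorem 2 to the finitely many values $C=1.001^i\le11$, and use that $d^*$ is monotone in $\Delta$. This covers $k\le\Delta\le10k$. For $\Delta\ge10k$, the classical bound gives $d^*\le2k\le1.1H$. The case $\Delta<k$ follows by transposition. ∎

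### 5.2 Where Sharing Stops Helping

Theorem 1 shows that sharing saves nothing when $\Delta>k(k-1)$. A different choice of lists shows that it does save dimensions almost up to that point. The proof is in Appendix A.

**Theorem 3 (Savings up to the threshold).** *Let $k$ be sufficiently large and $k\le\Delta\le k^2/(\ln k)^8$. Write $\Delta=k^{2-\epsilon}$. Then*

$$d^*(k,\Delta)\ \le\ 2k-2\left\lfloor\frac{\epsilon k^2}{1000\,\Delta}\right\rfloor\ <\ 2k .$$

Together with Theorem 1, this gives $2k-d^*(k,\Delta)=\Theta(k^2/\Delta)$ throughout the range $k\le\Delta\le k^{2-\epsilon_0}$, for each fixed $\epsilon_0>0$.

### 5.3 Implications

**Numerical instantiation.** Table 1 compares the bounds. When $C=\Delta/k$ is a large constant, Corollary 1 identifies the saving below $2k$ as $(2+O(1/C))\,k^2/\Delta$, including the leading constant.

| $\Delta/k$ | Standard count | Theorem 1 | Theorem 2 | Classical upper bound |
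|---|---|---|---|---|
| 1 | 0.500 | **1.000** | **1.108** | 2 |
| 2 | 0.666 | **1.333** | **1.399** | 2 |
| 4 | 0.800 | **1.600** | **1.630** | 2 |
| 10 | 0.909 | **1.818** | **1.826** | 2 |

*Table 1: Lower bounds (left) and upper bounds (right) on $d^*(k,\Delta)/k$ as $k\to\infty$. The same bounds hold for almost every large linear regular qrel.*

**Consequences for benchmarks.** For a linear regular qrel, the two statistics of Weller et al. (2025) are

$$\text{graph density}=\frac{\Delta(k-1)}{n-1},\qquad\text{average query strength}=\frac{k(\Delta-1)}{2k-1}.$$

The density tends to zero on the hard instances of Theorem 1, so low density gives no protection. The strength is about $\Delta/2$. Together with $k$, it does predict the dimension of a typical qrel, but its effect saturates near $k^2/2$.

For example, take $k=2$ and $\Delta=3$. A random qrel with $1.5n$ queries and strength $4/3$ needs four dimensions. LIMIT, with a reported strength of about $28$, needs no more. For general $k$, **at most $kn$ random queries force the same dimension as all $\binom nk$ queries.**

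**Consequences for sign-rank.** For large $k$, every $k$-regular bipartite graph without a 4-cycle has sign-rank at most $1.11k$, and almost every large one has sign-rank at least $k$. In particular, the incidence matrix of a projective plane of large order $q$ has sign-rank at most $1.11q$. The upper bound recorded by Alon et al. (2016) is $2q+3$.

## 6 Conclusion

We studied qrels that are sparse in both directions, and found that the dimension of typical and worst-case linear qrels follows the harmonic mean of the two degrees. The lower bound holds because, in a sparse qrel, each vector can record only about $\lfloor d/2\rfloor$ relevant pairs. The upper bound holds because queries and documents can record their pairs in the same coordinates. The benefit of sharing fades as documents serve more queries, and it disappears at about $k^2$ queries per document.

## Limitations

We do not determine the exact constant when $\Delta$ is comparable to $k$. For $\Delta=k$ it lies between $1$ and $1.108$. The threshold for needing $2k$ dimensions is located only between $k^2/(\ln k)^8$ and $k^2-k+1$. Our upper bounds require linear qrels and very large $k$, and we have not extended them to queries with large overlaps. The lower bound is asymptotic in $n$ and gives no explicit hard instance.

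All results concern exact ranking without a margin. The vectors in Lemma 2 have an enormous dynamic range, so they describe what a dimension permits and are not a training method.

## Appendix A: Proof Using Circular Lists

When $\Delta$ is close to $k^2$, the saving is small, so queries must close a pair in almost every step. We use short lists to create slots that documents can share. We then use circular lists to spread the remaining pairs evenly over the documents.

**Lemma 5 (A ballot bound).** *Throw $b+h$ balls independently and uniformly into bins $1,\dots,b$, where $0\le h\le b$. The probability that the first $t$ bins contain at least $t$ balls for every $t\le b$ is at most $15(h+1)/b$.*

*Proof.* Call this probability $\theta$. In a second experiment, throw $b+h+2$ balls into $b+1$ bins. Let $\mathcal E$ be the event that the first $t$ bins contain more than $t$ balls for every $1\le t\le b+1$. The first bin receives exactly two balls with probability

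$$\binom{b+h+2}{2}\frac1{(b+1)^2}\Big(\frac b{b+1}\Big)^{b+h}\ge\frac1{2e^2}.$$

Given this, the other balls follow the first experiment. Hence $\Pr[\mathcal E]\ge\theta/(2e^2)$.

Now repeat the bins periodically, and let $W_t$ be the number of balls in the first $t$ bins minus $t$. Then $W_{t+b+1}=W_t+h+1$. If the rotation starting after bin $c$ satisfies $\mathcal E$, then $W_t>W_c$ for all $t>c$. Two such starting points $c<c'<c+b+1$ therefore have $W_c<W_{c'}<W_c+h+1$. So at most $h+1$ of the $b+1$ rotations satisfy $\mathcal E$. By symmetry $\Pr[\mathcal E]\le(h+1)/(b+1)$, and the lemma follows since $2e^2<15$. ∎

*Proof of Theorem 3.* Put

$$a=k^{\epsilon/4},\qquad j=\Big\lfloor\frac{\epsilon a^4}{1000}\Big\rfloor,\qquad L=k-j,\qquad L_1=\Big\lceil\frac{\epsilon k}4\Big\rceil,\qquad L_2=L-L_1 .$$

The hypothesis gives $\epsilon\le1$, $a\ge\ln^2k$ and $\epsilon a\ge8\ln k\,\ln\ln k$. For large $k$ we also have $L_2\ge2k/3$ and $j\ge4ea^2$. Define $p$ by $(1-p)^k=a/k$, so that $p\le(\ln k)/k$.

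*Labels.* Each document joins each of the first $L_1$ lists independently with probability $p$. These *short* lists are ordered by index. Each document $x$ also draws a uniform class $c(x)\in\mathbb Z/L_2\mathbb Z$. The last $L_2$ lists are indexed by $i\in\mathbb Z/L_2\mathbb Z$ and contain every document. List $i$ is ordered by class in the cyclic order $i,i+1,\dots$, with ties broken by index.

A document joins more than $L_1/4$ short lists with probability at most $2^{L_1}p^{L_1/4}\le k^{-10}$. Fix a document $x$ and a label for which this does not happen. We check Lemma 3 with $\ell=L_1/2$.

*Condition (a).* Fix a query $q$ of $x$. Before each short step, $q$ has open pairs with at least $k-L_1$ documents other than $x$. Whatever has happened so far, it closes nothing in that step with probability at most

$$(1-p)^{k-L_1}\le\frac ak\,k^{L_1/k}\le\frac{2a^2}k .$$

The number $w$ of such idle steps is thus dominated by a binomial variable of mean at most $2a^2$. Hence $\Pr[w\ge j]\le(2ea^2/j)^j\le2^{-j}\le k^{-10}$.

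Suppose that $w<j$ and that $(q,x)$ is open after the short steps. Then $q$ has open pairs with $L_2+h$ other documents, where $h=j+w-1$ satisfies $0\le h<2j\le L_2$. Their classes are independent and uniform.

If $(q,x)$ stays open throughout the query phase, then in each circular list $q$ picks a document ahead of $x$. For each $t\le L_2$, the lists $c(x)-t+1,\dots,c(x)$ therefore yield $t$ distinct documents whose classes lie in this same cyclic interval. Apply Lemma 5 with the classes read backwards from $c(x)$. The probability of this event is at most $30j/L_2\le45j/k$.

The number of pairs of $x$ left open by the query phase is thus a sum of independent indicators with mean at most

$$\Delta\Big(\frac{45j}k+k^{-10}\Big)\le0.045\,\epsilon k+1\le\frac{L_1}4 .$$

By the Chernoff bound, it exceeds $L_1/2$ with probability at most $e^{-L_1/12}\le k^{-10}$.

*Condition (b).* At least $L_1/4$ short lists lie outside $B$ and do not contain $x$. Each of their slots belongs to $E_q$ independently, with probability $(1-p)^{k-1}\ge a/k$. Therefore, for large $k$,

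$$\Pr[E_q\subseteq B]\le e^{-aL_1/(4k)}\le e^{-\epsilon a/16}\le k^{-10}.$$

Lemma 3 gives $d(A)\le2L=2k-2j$. Since $a^4=k^2/\Delta$ and $j\ge1$, this is the stated bound. ∎
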